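\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\fO}{\mathcal O}
\newcommand{\fH}{\mathcal H}
\newcommand{\fT}{\mathcal T}
\newcommand{\fS}{\mathcal S}
\newcommand{\fC}{\mathcal C}
\newcommand{\ld}{\operatorname{load}}
\newcommand{\Var}{\operatorname{Var}}

\title{Decentralized Stochastic Nonconvex Optimization over\\ Unknown Directed Networks without Mixing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth nonconvex optimization with heavy-tailed gradient noise over a static, synchronous directed network. Its $n$ agents broadcast $B$-bit messages and do not know who hears them. {\sc Pull-Diag} methods for such networks need a well-conditioned row-stochastic matrix, and they attach an $n$-dimensional vector to every message. We show that neither is needed when the topology has no bottleneck. Suppose that the topology admits an all-to-all routing with congestion $\chi$ and $h$ hops, and that the agents know $n$, $\chi$ and $h$ but not the routing. For every fixed $\delta>0$, they can build a spanning in-tree with high probability in $\tO(h^4+h^6n^\delta\chi/B)$ rounds. This is $\tO(n^\delta)$ on every digraph of constant vertex expansion. For polylogarithmic $h$ and $B=\tilde\Omega(d)$, they can find an $\epsilon$-stationary point in $\tO(T_\epsilon+N^\delta(1+\chi N/n)/B)$ rounds. Here $T_\epsilon=L\Delta/\epsilon^2$, $N=\min\{n,T_\epsilon^2+\zeta^2/\epsilon^2\}$, and $\zeta$ bounds the initial local gradients. For agents with arbitrary identifiers we prove a lower bound of $\Omega(\chi N/(nB))$ rounds. Whenever this quantity exceeds $T_\epsilon$, the two bounds match up to $N^\delta$ and logarithmic factors.
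\end{abstract}

\section{Introduction}
We consider the problem
\begin{align}\label{prob}
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{align}
where agent $i$ observes the smooth function $f_i$ through stochastic gradients whose noise has a finite $p$th moment, $p\in(1,2]$. The agents communicate over one-way links. Each agent knows whom it hears, but not who hears it.

An agent in such a network can only weight the messages that it receives, so the mixing matrix $A$ is row-stochastic. Wang, Liu and Luo \cite{wang} showed that normalized stochastic gradient descent with {\sc Pull-Diag} gradient tracking (DNSGD-PD) finds an $\epsilon$-stationary point in $\tO(L\Delta(1-\beta)^{-1}\epsilon^{-2})$ rounds. Here $1-\beta$ is the generalized spectral gap of $A$, and the skewness $\kappa$ of its equilibrium vector enters only through logarithms.

This guarantee rests on two resources. The first is the matrix. The agents must be given weights that mix well, although they cannot see the topology. The second is bandwidth. To obtain the diagonal of $A^k$, every agent transmits its whole row of $A^k$, so a message holds $d+n$ numbers \cite{mai,liang,pulm}. The extra numbers ensure that each local gradient is counted exactly once. On some networks, counting is known to need $\Omega(n/B)$ rounds with $B$-bit messages \cite{ko}. We ask on which topologies the two resources can be dispensed with, and what problem (\ref{prob}) then costs.

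\begin{table}[t]
\centering
\caption{Rounds for finding an $\epsilon$-stationary point when out-neighbors are unknown. The quantities $T_\epsilon$ and $N$ are defined in (\ref{eq:TN}), and $\delta>0$ is any fixed constant.}\label{tab}
\vskip0.2cm\small
\begin{tabular}{cccc}
\toprule
Result & Message & Communication Complexity & Mixing Matrix\\\midrule
DNSGD-PD \cite{wang} & $d+n$ reals & $\tO\big(T_\epsilon/(1-\beta)\big)$ & given\\\addlinespace
Theorem \ref{thm:opt} & $B=\tilde\Omega(d)$ bits & $\tO\Big(hT_\epsilon+h^4+\dfrac{h^6N^\delta}{B}\Big(1+\dfrac{\chi N}{n}\Big)\Big)$ & not needed\\\addlinespace
Theorem \ref{thm:lower} & $B$ bits & $\Omega\Big(\dfrac{\chi N}{nB}\Big)$, already for $h=4$ & may be given\\\bottomrule
\end{tabular}
\end{table}

We answer in terms of the topology alone. A network is $(\chi,h)$-routable if all-to-all traffic could be sent through it in $h$ hops with vertex congestion $\chi$ (Assumption \ref{asm:net}). The agents know $\chi$ and $h$, but none of the routes. With $\zeta$ a bound on the initial local gradients, we put
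\begin{align}\label{eq:TN}
T_\epsilon:=\frac{L\Delta}{\epsilon^2}\qquad\text{and}\qquad N:=\min\Big\{n,\ T_\epsilon^2+\frac{\zeta^2}{\epsilon^2}\Big\}.
\end{align}
Our results concern static synchronous networks, and $\delta>0$ is any fixed constant.
\begin{itemize}
\item The agents can build a spanning in-tree, and hence compute exact sums, after $\tO(h^4+h^6n^\delta\chi/B)$ rounds (Theorem \ref{thm:tree}). On \emph{every digraph of constant vertex expansion} this is $\tO(n^\delta)$ rounds with logarithmic messages, however badly its natural weights behave.
\item It suffices to connect $\tO(N)$ random agents. This gives the upper bound in Table \ref{tab}. The expected sample complexity is optimal for heavy-tailed noise of level $\sigma$ when $n\le(\sigma/\epsilon)^{p/(p-1)}$ (Theorem \ref{thm:opt}).
\item For agents with arbitrary identifiers, the term $\chi N/(nB)$ is necessary (Theorem \ref{thm:lower}). This holds even for exact gradients, two-dimensional quadratics and a given matrix with constant spectral gap. With polylogarithmic messages, the number of rounds can therefore be about $\epsilon^{-4}$ instead of $\epsilon^{-2}$.
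\end{itemize}
We do not claim that the powers of $h$ are optimal.

\section{Related Work}
{\sc Push-Sum} \cite{kempe} averages over directed networks with short messages, but it needs out-degrees. {\sc Pull-Diag} \cite{mai,frost} avoids them by estimating the equilibrium vector. Liang et al.\ \cite{liang} proved linear speedup for this approach and a lower bound for linear-spanning methods. Liang, Song and Yuan \cite{pulm} treated time-varying networks, again with messages of $d+n$ numbers. Heavy-tailed noise is handled by normalization in \cite{hubler,liuzhou}, and over networks in \cite{wang,armacki}. Tyurin \cite{tyurin} studies bandwidth constraints on a given communication graph.

The closest results on unknown directed networks are negative. Kuhn and Oshman \cite{ko} showed that counting the agents to relative accuracy $\varepsilon$ takes $\Omega(\min\{n,\varepsilon^{-2}\}/B)$ rounds at diameter two. Drucker, Kuhn and Oshman \cite{dko} related rooted spanning trees to a hard task allocation problem. Our lower bound adapts the idea of \cite{ko} that two listeners cannot cheaply compare the sets of agents that they hear.

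For \emph{undirected} expanders, Ghaffari, Kuhn and Su \cite{gks} introduced routing by a hierarchy of random virtual graphs; see also \cite{gl,cs}. We use their hierarchy and the cut--matching game \cite{krv,louis}. Sampling disjoint paths by path counts appears in \cite{lpp,hhs}. These distributed algorithms send information backwards along edges, which is impossible here. We add two ingredients: a way to find maximal families of disjoint paths with forward messages and end-to-end feedback only, and a bootstrapping scheme that creates this feedback. Our gradient estimator is a dyadic form of nested variance reduction \cite{snvrg}.

\section{Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm. A constant $\delta\in(0,1]$ is fixed throughout. The notation $\tO(\cdot)$ hides powers of logarithms of the problem parameters and of the inverse failure probability. The hidden powers may depend on $\delta$, and the constants in upper bounds may depend on $\delta$ and $p$.

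\subsection{Problem Setting}
The network is a fixed digraph on $n\ge2$ agents, and every agent hears itself. In each round, every agent broadcasts one string of $B$ bits and reads the string of each agent that it hears. Agents have distinct identifiers in $[n^2]$. An agent knows its own identifier, those of the agents that it hears, $n$, and the parameters in the assumptions below. It has private randomness, and local computation is free.

A \emph{walk} is a sequence of agents in which each one hears its predecessor. In an \emph{in-tree}, every agent except the root is heard by its parent.

\begin{asm}\label{asm:net}
The network is $(\chi,h)$-routable. That is, for every ordered pair of agents $(i,j)$ there is a random walk $\gamma_{ij}$, with an arbitrary distribution, such that $\gamma_{ij}(0)=i$, $\gamma_{ij}(h)=j$, and
\[
\frac1n\sum_{i,j}\PP\big(\gamma_{ij}(s)=w\big)\le\chi\qquad\text{for every agent $w$ and every }0\le s\le h.
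\]
\end{asm}

Every strongly connected network of diameter $D$ is $(n,D)$-routable. Adding links never invalidates the assumption. Section \ref{sec:special} relates $\chi$ and $h$ to spectral and expansion parameters.

\begin{asm}\label{asm:f}
Each $\nabla f_i$ is $L$-Lipschitz. The common initial point $x_0$ satisfies $f(x_0)-\inf f\le\Delta$ and $\max_i\|\nabla f_i(x_0)\|\le\zeta$, where $L,\Delta,\zeta>0$.
\end{asm}

\begin{asm}\label{asm:noise}
A call of agent $i$ at $x$ uses fresh independent randomness and returns $g$ with $\E g=\nabla f_i(x)$ and $\E\|g-\nabla f_i(x)\|^p\le\sigma^p$, where $\sigma>0$ and $p\in(1,2]$.
\end{asm}

\section{The Algorithm and Main Results}\label{sec:main}
We first connect a random set $\fT$ of \emph{terminals} by an in-tree. Each agent is a terminal independently with a known probability $q\in[1/n,1]$. The agent with the least identifier is the root, and it is added to $\fT$. For a failure probability $\omega\in(0,1)$ and a large constant $C=C(\delta)$, we put
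\[
\lambda=\lceil C\ln(nh/\omega)\rceil,\qquad \bar n=2qn+\lambda+1,\qquad r=\lceil2/\delta\rceil,\qquad Q=2^{\lceil(\log_2\bar n)/r\rceil}.
\]
Let $\Gamma$ be the least power of two that is at least $2\chi q+\lambda+1$. We write \emph{whp} for a failure probability of $\operatorname{poly}(n,h,\lambda^r)e^{-\Omega(\lambda)}$.

A \emph{packet} has $\tO(h)$ bits. Let $U$ be a set of agents with distinct labels. Suppose that each member is the origin of at most $a$ packets and the destination of at most $a$ packets, addressed by label. A \emph{router} on $U$ is a protocol that delivers any such collection whp, in $\tO(h)$ rounds with messages of $\tO(aQ\Gamma h^2)$ bits.

Algorithm \ref{alg:tree} starts from the trivial router on the root and repeatedly doubles the set that has a router. The procedures in the following lemmas use messages of $\tO(Q^2\Gamma h^2)$ bits. Each agent knows which of their input sets contain it.

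\begin{algorithm}[t]
\caption{Tree Construction by Doubling}\label{alg:tree}
\begin{algorithmic}[1]
\STATE Find the root by flooding. Let $U_0$ consist of the root, with the empty label.
\FOR{$t=0,1,\dots,\lfloor\log_2\bar n\rfloor$}
\STATE Apply Lemma \ref{lem:link} to $(U_t,\fT\setminus U_t,U_t)$. Call the resulting paths \emph{ears}.
\STATE If every terminal outside $U_t$ is the middle agent of an ear, leave the loop.
\STATE For the ear starting at label $x$, give its first agent the label $x0$ and its middle agent the label $x1$. These agents form $U_{t+1}$.
\STATE Extend the router from $U_t$ to $U_{t+1}$ along the ears, then replace it using Lemma \ref{lem:renew}.
\ENDFOR
\STATE Choose parents along the second halves of the ears (Appendix \ref{app:tree}).
\end{algorithmic}
\end{algorithm}

For sets of agents $X,Y,Z$, let $\fH(X,Y,Z)$ be the layered graph with vertices $(w,s)$, $0\le s\le4h$. The layers $0$, $2h$ and $4h$ are restricted to $X$, $Y$ and $Z$, respectively. There is an arc from $(w,s)$ to $(w',s+1)$ if $w'$ hears $w$. A \emph{path} goes from layer $0$ (a \emph{source}) to layer $4h$ (a \emph{sink}). The first lemma is the main step. Its proof uses no property of the topology.

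\begin{lem}\label{lem:max}
Let $U$ have a router and let $g\le\Gamma$. Let $X_1,\dots,X_g\subseteq U$ be disjoint, let $Z_1,\dots,Z_g\subseteq U$ be disjoint, and let $Y_1,\dots,Y_g$ be arbitrary. In $\tO(h^3)$ rounds, whp, the agents find a maximal family of vertex-disjoint paths in every $\fH(X_a,Y_a,Z_a)$. Every agent on a path learns that path.
\end{lem}

Assumption \ref{asm:net} makes maximal families large. Define
\[
o_i(w,s)=\frac1{2n}\sum_j\big[\PP(\gamma_{ij}(s)=w)+\PP(\gamma_{ji}(s)=w)\big],\qquad \ld(X)=\max_{w,s}\sum_{i\in X}o_i(w,s).
\]
We have $0\le o_i\le1$ and $\sum_io_i\le\chi$. Hence $\ld(\fT)\le\Gamma$ and $|\fT|\le\bar n$ whp, and we condition on this event.

\begin{lem}\label{lem:large}
Suppose that each of $X,Y,Z$ contains a set of $m$ agents with load at most $\Lambda$. Then every maximal family of vertex-disjoint paths in $\fH(X,Y,Z)$ has at least $m/(10h\Lambda)$ members.
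\end{lem}

\begin{lem}\label{lem:link}
Let $U\subseteq\fT$ have a router, $X,Z\subseteq U$ and $Y\subseteq\fT$. In $\tO(h^4)$ rounds, whp, the agents find $\min\{|X|,|Y|,|Z|\}$ paths in $\fH(X,Y,Z)$ with distinct first vertices, distinct middle vertices and distinct last vertices. Every vertex lies on $\tO(\Gamma h)$ of these paths and knows them.
\end{lem}

The set $Y$ needs no router. A new agent is therefore attached as the \emph{middle} of a path between old agents, and it gains a way in and a way out at once. Ears alone would double the traffic on the old router at every stage. The next lemma prevents this.

\begin{lem}\label{lem:renew}
Let $U\subseteq\fT$ have label set $\{0,1\}^t$ and a router. In $\tO(h^4)$ rounds, whp, the agents build a new router on $U$. The new router never calls the old one, and the hidden factors in its cost depend neither on $t$ nor on the old router.
\end{lem}

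\begin{thm}\label{thm:tree}
Under Assumption \ref{asm:net}, Algorithm \ref{alg:tree} can be run with $B$-bit messages in
\[
\tO\big(h^4+h^6(qn)^\delta(1+\chi q)/B\big)
\]
rounds. With probability at least $1-\omega$, it yields an in-tree of depth at most $H=2h\lceil\log_2n\rceil$ that contains all terminals. Every member other than the root knows the identifier of its parent.
\end{thm}

Taking $q=1$ gives a spanning tree. For optimization, a smaller tree is often enough. We put
\[
\epsilon_1=\epsilon/30,\qquad\eta=\epsilon_1/L,\qquad T=\lceil L\Delta/\epsilon_1^2\rceil,\qquad J=1+\lceil\log_2T\rceil.
\]
Let $\ell_0=1$, and for $t\ge1$ let $\ell_t$ be the largest power of two dividing $t$. With $C_p=12/(1-2^{-(p-1)/(2p)})$, we define
\begin{gather*}
m_0=\min\{n,\lceil\zeta^2/\epsilon_1^2\rceil\},\qquad m_t=\min\{n,\ell_t^2J^2\}\quad(t\ge1),\qquad M=\textstyle\sum_{t<T}m_t,\\
S=(C_p\sigma/\epsilon_1)^{\frac p{p-1}},\qquad b_t=\lceil S\sqrt{\ell_t}/m_t\rceil,\qquad G=\zeta+\epsilon_1T+(J\sigma^p/\epsilon_1)^{\frac1{p-1}}.
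\end{gather*}
In Algorithm \ref{alg:opt}, $\hat g_{t,i}(x)$ is the mean of $b_t$ fresh samples of agent $i$ at $x$, projected onto the ball of radius $G$.

\begin{algorithm}[t]
\caption{Normalized Stochastic Gradient Descent over a Sampled Tree}\label{alg:opt}
\begin{algorithmic}[1]
\STATE For each $t<T$, every agent joins $\fS_t$ independently with probability $m_t/n$.
\STATE Members of $\bigcup_t\fS_t$ become terminals. Every other agent tosses an extra coin, so that its overall probability of being a terminal is $q=\min\{1,M/n\}$.
\STATE Run Algorithm \ref{alg:tree} with $\omega=1/T$.
\FOR{$t=0,\dots,T-1$}
\STATE Each $i\in\fS_t$ computes $(\hat g_{t,i}(x_t)-\hat g_{t,i}(x_{t-\ell_t}))/m_t$, omitting the second term if $t=0$. It rounds this vector to a nearest point $c_{t,i}$ of $\frac{\epsilon_1}{nJ\sqrt d}\mathbb Z^d$.
\STATE The root obtains $\sum_{i\in\fS_t}c_{t,i}$ through the tree and sets $v_t=v_{t-\ell_t}+\sum_{i\in\fS_t}c_{t,i}$, where $v_{-1}=0$.
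\STATE The root rounds the coordinates of $v_t/\|v_t\|$ towards zero to multiples of $1/(2\sqrt d)$ and floods the result $u_t$. If $v_t=0$, it floods $u_t=0$.
\STATE Every agent sets $x_{t+1}=x_t-\eta u_t$.
\ENDFOR
\STATE Agent $i$ outputs $\hat x_i$, drawn uniformly from $x_0,\dots,x_{T-1}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:opt}
Under Assumptions \ref{asm:net}--\ref{asm:noise}, let $\epsilon^2\le L\Delta$. There is $B_0=\tO(d)$ such that, for every $B\ge B_0$, Algorithm \ref{alg:opt} guarantees $\E\|\nabla f(\hat x_i)\|\le\epsilon$ for all agents after
\[
\tO\left(hT_\epsilon+h^4+\frac{h^6N^\delta}{B}\Big(1+\frac{\chi N}n\Big)\right)
\]
rounds with $B$-bit messages. The expected total number of samples is $\fO\big(L\Delta\sigma^{\frac p{p-1}}\epsilon^{-\frac{3p-2}{p-1}}+M\big)$, where $M=\fO(nT_\epsilon)$ and $M=\tO(T_\epsilon^2+\zeta^2/\epsilon^2)$.
\end{thm}

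\section{The Optimality and Discussion}\label{sec:lower}
The first term of the sample complexity equals the known lower bound \cite{liuzhou,wang}. It dominates $M$ when $n\le(\sigma/\epsilon)^{p/(p-1)}$. DNSGD-PD needs the same restriction, up to constants, because its batch size cannot fall below one.

To state the communication bound, we recall the spectral parameters of \cite{liang,wang}. Let $A$ be a primitive row-stochastic matrix \emph{supported} on the network, so that $a_{ij}>0$ only if $i$ hears $j$. Let $\pi$ be its equilibrium distribution and $\Pi=\operatorname{diag}(\pi)$. We call $A$ a \emph{$(\beta,\kappa)$-matrix} if
\[
\|\Pi^{1/2}(A-\mathbf 1\pi^\top)\Pi^{-1/2}\|_2\le\beta<1\qquad\text{and}\qquad\max_i\pi_i\le\kappa\min_i\pi_i.
\]

\begin{thm}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\min\{n,T_\epsilon,\zeta/\epsilon\}\ge C_0$, $3\le\chi\le n$, $h\ge4$ and $d\ge2$. Suppose that a randomized algorithm uses $R$ rounds of $B$-bit messages. Suppose that it guarantees $\E\|\nabla f(\hat x_i)\|\le\epsilon$ for all agents, on every instance of Assumptions \ref{asm:net}--\ref{asm:noise} with identifiers in $[2n]$. Then
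\[
R\ge c_0\,\frac{\chi N}{nB}.
\]
This holds even with exact gradients and shared randomness. It also holds if every agent is given its row of a $(\beta,\kappa)$-matrix, provided that $\beta\ge7/8$, $\kappa\ge2$ and $\chi\le\kappa/(8(1-\beta))$.
\end{thm}

Under these conditions, let $h$ be polylogarithmic, $B\ge B_0$ and $\chi N/(nB)\ge T_\epsilon$. Then Theorems \ref{thm:opt} and \ref{thm:lower} show that the minimax number of rounds is $\chi N/(nB)$, up to $N^\delta$ and logarithmic factors. This determines the joint dependence on $n$, $\chi$, $\zeta$, $\epsilon$ and $B$ in that regime. For example, take constant $L,\Delta,\zeta$, take $d=2$ and polylogarithmic $B$, and let $n=\chi=\kappa=\lceil\epsilon^{-4}\rceil$. Then $\tilde\Omega(\epsilon^{-4})$ rounds are necessary, although the spectral gap is at least $1/8$.

Two limitations remain. We prove no lower bound for the term $hT_\epsilon$. It corresponds to the term $T_\epsilon/(1-\beta)$, which is necessary for linear-spanning methods in high dimension \cite{liang}. Also, Theorem \ref{thm:lower} does not cover agents that are promised to be numbered exactly $1,\dots,n$. {\sc Pull-Diag} assumes such a numbering, while our algorithms do not.

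\section{Results for Row-Stochastic Networks and Expanders}\label{sec:special}
A network has \emph{vertex expansion} $\alpha\in(0,1]$ if every set $X$ of at most $n/2$ agents hears at least $\alpha|X|$ agents outside $X$ and is heard by at least $\alpha|X|$ agents outside $X$. The following relations are of a familiar type; see \cite{lr} for sharper flow--cut theorems.

\begin{prop}\label{prop:params}
(a) A network that supports a $(\beta,\kappa)$-matrix is $(\min\{n,3\kappa\},2\tau)$-routable, where $\tau=\lceil\ln(2n\kappa)/(1-\beta)\rceil$.

(b) A network with vertex expansion $\alpha$ is $(\fO(\alpha^{-2}\log^2n),\fO(\alpha^{-1}\log^3n))$-routable.
\end{prop}

Substituting these values in Theorems \ref{thm:tree} and \ref{thm:opt} gives two consequences.

\begin{cor}
Suppose that the network supports some $(\beta,\kappa)$-matrix, and that the agents know $\beta$ and $\kappa$ but not the matrix. Then the guarantee of Theorem \ref{thm:opt} is attained in
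\[
\tO\left(\frac{T_\epsilon}{1-\beta}+\frac1{(1-\beta)^4}+\frac{N^\delta\,(1+N\min\{1,\kappa/n\})}{(1-\beta)^6B}\right)\quad\text{rounds.}
\]
\end{cor}

Thus, as $\epsilon\to0$ on a fixed network, the agents match up to logarithms the bound that DNSGD-PD would have with the \emph{best} matrix that the network supports.

\begin{cor}\label{cor:exp}
On every network with a known vertex expansion bound $\alpha$, the agents can build a spanning in-tree and compute the exact sum of $\fO(\log n)$-bit integers. This takes $\tO(n^\delta\alpha^{-8})$ rounds with $\fO(\log n)$-bit messages and succeeds with probability at least $1-1/n$.
\end{cor}

Expansion does not control the skewness of the natural weights. Take a cubic expander, and let every agent also hear one fixed agent. Under uniform weights, that agent has equilibrium mass at least $1/5$, so the skewness is at least $n/5$. Corollary \ref{cor:exp} still gives $\tO(n^\delta)$ rounds.

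\section{Conclusion}
Agents in an unknown one-way network can count every gradient exactly once without a mixing matrix. On networks with short routes, the cost is nearly linear in the congestion of the topology, and optimization pays only a fraction of about $N/n$ of it. Our lower bound shows that this cost is unavoidable in the worst case. It remains open to find the right power of $h$ and to reduce the factor $N^\delta$.

\appendix
\section{Supporting Lemmas}
Every procedure follows a fixed schedule, and a message that exceeds its allotted length is truncated. We analyze the run in which nothing is truncated and every router call succeeds. The real run agrees with it until one of our whp statements fails. There are $\operatorname{poly}(n,h,\lambda^r)$ such statements, so they all hold with probability at least $1-\omega$ when $C$ is large.

We use the following Chernoff bounds without further comment. Let $V$ be a sum of independent $[0,1]$-valued variables with mean $\mu$. For $a\ge2\mu$ and $\theta\in(0,1]$,
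\[
\PP(V\ge2\mu+\lambda)\le e^{-\lambda},\qquad\PP(V\ge a)\le e^{-a/6},\qquad\PP(|V-\mu|\ge\theta\mu)\le2e^{-\theta^2\mu/3}.
\]

\begin{lem}[{\cite[Lemma 7]{hubler}, \cite[Lemma 4.3]{liuzhou}}]\label{lem:cited}
(a) For $v\ne0$, we have $\langle a,v\rangle/\|v\|\ge\|a\|-2\|a-v\|$.

(b) Independent centered random vectors satisfy $\E\|\sum_kv_k\|\le2\sqrt2\,(\sum_k\E\|v_k\|^p)^{1/p}$ for $p\in[1,2]$.
\end{lem}

\begin{lem}[{\cite[inequality (10)]{hlps}}]\label{lem:hlps}
Let $(x_j,y_j)_{j\le m}$ be independent pairs of uniform signs with $\E x_jy_j=\rho$. Alice holds $x$ and Bob holds $y$. Let $P^\rho$ be the law of the transcript of a fixed interactive protocol that exchanges $\mathsf c$ bits. Then $\mathrm{KL}(P^\rho\,\|\,P^0)\le\rho^2\mathsf c$.
\end{lem}

The next lemma is the cut--matching argument of \cite{krv,louis}. We prove the form that we need.

\begin{lem}\label{lem:cm}
Let $2\le|U|\le n$ and $K=16\lambda^2$. For $s=1,\dots,K$, draw a fresh uniform $z\in\{\pm1\}^U$ and sort $U$ by $y^\top=z^\top W_1\cdots W_{s-1}$. Let $\varphi_s$ be any permutation that exchanges the lower and upper halves, fixing the median element if $|U|$ is odd. Let $W_s$ be the transition matrix that stays at $v$ or moves to $\varphi_s(v)$, with probability $1/2$ each. Then whp every entry of $W_1\cdots W_K$ lies in $[0.9/|U|,1.1/|U|]$.
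\end{lem}
\begin{proof}
Let $p_v$ be column $v$ of $W_1\cdots W_{s-1}$ minus $\mathbf1/|U|$, and put $\Phi=\sum_v\|p_v\|^2$. Note that $\sum_vp_v=0$. Step $s$ decreases $\Phi$ by $\frac14\sum_v\|p_v-p_{\varphi_s(v)}\|^2$. A median $\mu$ of $y$ lies between $y_v$ and $y_{\varphi_s(v)}$, so
\[
\sum_v(y_v-y_{\varphi_s(v)})^2\ge\sum_v(y_v-\mu)^2\ge\sum_v\langle z,p_v\rangle^2.
\]
The last sum has mean $\Phi$ and never exceeds $n\Phi$. By Hoeffding's inequality, $(y_v-y_{v'})^2\le\lambda\|p_v-p_{v'}\|^2$ for all pairs, except with probability $2n^2e^{-\lambda/2}\le1/(2n)$. The expected decrease is therefore at least $\Phi/(8\lambda)$. After $K$ steps we have $\E\Phi\le ne^{-2\lambda}$. Markov's inequality gives $\Phi\le(10n)^{-2}$ whp.
\end{proof}

\section{The Proofs of Results in Section \ref{sec:main}}
\subsection{The Proof of Lemma \ref{lem:max}}
\begin{proof}
The $g$ layered graphs are processed side by side, and agent $w$ simulates the vertices $(w,s)$. We repeat the following three steps.

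\emph{Sampling.} Deleted vertices have count zero, and the remaining sources have count one. Layer by layer, every other remaining vertex takes the sum of the counts of its predecessors. If this sum is positive, the vertex independently chooses one predecessor with probability proportional to its count. It appends itself to the list of that predecessor, and broadcasts its count and its list. The list of a source contains its identifier and label. Counts are at most $n^{4h}$, so a vertex sends $\fO(h\log n)$ bits. The choices form vertex-disjoint trees rooted at the sources.

\emph{Election.} There are phases $j=0,\dots,\lceil\log_2n\rceil$. In phase $j$, every sink in a tree without a winner sends its list to its source with probability $\min\{1,2^j/n\}$, using the router. A source that receives lists chooses one uniformly. It then sends one bit down its tree to end the election. By symmetry, the winner is uniform among the sinks of the tree.

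The expected number of reports in a tree starts at no more than one and at most doubles in each phase. A phase with expectation at least $\lambda$ produces a winner whp. Hence every source receives at most $5\lambda$ reports whp, and the router is called with $a=5\lambda$.

\emph{Deletion.} The winning list is sent forward along its own path. The path joins the family, and its vertices delete themselves.

One repetition takes $\tO(h)$ rounds. It remains to show that no path survives $\tO(h^2)$ repetitions. Fix one layered graph and the state before a repetition. Let $\nu_z$ be the count of sink $z$, which is the number of surviving paths that end at $z$. Let $\mathcal L$ be the set of sinks with $\nu_z>0$, and let $\mu_z$ be the uniform distribution on the surviving paths to $z\in\mathcal L$.

The tree path $P_z$ that ends at $z$ has law $\mu_z$, because the ratios of counts telescope. Let $n_z$ be the number of sinks in the tree of $z$. For a path $P$, put
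\[
c(P)=\sum_{z'\in\mathcal L}\mu_{z'}\{P':P'\cap P\ne\emptyset\}.
\]
The event $P_z=P$ depends only on the choices made on $P$. A sink $z'$ then lies in the tree of $z$ exactly when $P_{z'}$ meets $P$. Whether this happens depends only on the choices made off $P$. Hence $\E[n_z\mid P_z]=c(P_z)$, and Jensen's inequality gives
\begin{align}\label{eq:key}
\E\sum_{P\text{ elected}}c(P)=\sum_{z\in\mathcal L}\E\Big[\frac{c(P_z)}{n_z}\Big]\ge|\mathcal L|.
\end{align}

Let $\theta_z$ be the fraction of the paths to $z$ that the deletion step destroys. The elected paths are disjoint, so any path meets at most $4h+1\le5h$ of them. Therefore $\sum_{P\text{ elected}}c(P)\le5h\sum_z\theta_z$.

Consider $\Psi=\sum_z\ln(1+\nu_z)$, which is at most $5h|\mathcal L|\ln n$. Its term for $z\in\mathcal L$ decreases by at least $\theta_z\nu_z/(1+\nu_z)\ge\theta_z/2$. By (\ref{eq:key}), the expected decrease of $\Psi$ is at least
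\[
\frac{|\mathcal L|}{10h}\ge\frac{\Psi}{50h^2\ln n}.
\]
Initially $\Psi\le5hn\ln n$, and $\Psi\ge\ln2$ as long as a path survives. Thus $\lceil50h^2\lambda\ln n\rceil$ repetitions suffice whp.
\end{proof}

\subsection{The Proof of Lemma \ref{lem:large}}
\begin{proof}
Arrange the three sets of size $m$ into triples $(x_k,y_k,z_k)$. As in \cite{vb}, draw independent uniform agents $j,j'$ and concatenate $\gamma_{x_kj}$, $\gamma_{jy_k}$, $\gamma_{y_kj'}$ and $\gamma_{j'z_k}$. This gives $m$ random paths. By the definition of load, every vertex lies on at most $2\Lambda$ of them in expectation. A maximal family of $m'$ paths has at most $5hm'$ vertices and meets every path. Hence $m\le10h\Lambda m'$.
\end{proof}

\subsection{The Proof of Lemma \ref{lem:link}}
\begin{proof}
An \emph{epoch} runs through $g=1,2,4,\dots,\Gamma$. For each $g$, the members of $X$, $Y$ and $Z$ choose independent uniform colors in $[g]$, separately for each of the three sets. We apply Lemma \ref{lem:max} to the color classes, with no vertex initially deleted. We keep the resulting paths, and remove their first, middle and last agents from $X$, $Y$ and $Z$, respectively.

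Let $m=\min\{|X|,|Y|,|Z|\}\ge1$ at the start of an epoch. We claim that the epoch finds at least $m/(200h\lambda)$ paths whp. Consider the largest power of two $g\le\min\{\Gamma,\max\{1,m/\lambda\}\}$. If $m/2$ paths have been found before its turn, the claim holds. Otherwise, before the colors are drawn, fix subsets of size $\lceil m/2\rceil$ in the three remaining sets.

These subsets have load at most $\min\{\Gamma,m\}\le2\lambda g$. Whp, each of their color classes has load at most $5\lambda$ and size at least $m/(4g)$. The size bound is trivial for $g=1$, and for $g>1$ the mean size is at least $m/(2g)\ge\lambda/2$. By Lemma \ref{lem:large}, each color yields at least $m/(200gh\lambda)$ paths. This proves the claim.

Hence $\fO(h\lambda\log n)$ epochs exhaust the smallest set. They make $\tO(h)$ calls to Lemma \ref{lem:max}, and each call uses a vertex at most $\Gamma$ times.
\end{proof}

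In particular, $a$ packets can be sent along every one of these paths simultaneously, in $4h$ rounds with messages of $\tO(a\Gamma h^2)$ bits.

\subsection{The Proof of Lemma \ref{lem:renew}}
\begin{proof}
We may assume $t\ge1$. Split the labels into $r$ blocks of at most $\log_2Q$ bits, allowing empty blocks. A \emph{level-$j$ cell} consists of the members that agree on the first $j$ blocks. It splits into $Q_j\le Q$ equal cells of level $j+1$. The cells of level $r$ are singletons.

A distribution on a cell is \emph{$\varrho$-flat} if its largest entry is at most $\varrho$ times its smallest entry. Flatness is preserved by mixtures and by conditioning on a subcell. Put $\varrho_j=2e^{j/(2r)}\le4$ and $K=16\lambda^2$.

A \emph{level-$j$ mixer} consists of stochastic matrices $W_1,\dots,W_K$ on every level-$j$ cell. Each member knows its rows. These rows have $\tO(1)$ nonzero entries, called \emph{links}. We require three properties.
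\begin{itemize}
\item[(M1)] Every product $W_1\cdots W_s$ has column sums at most $8$.
\item[(M2)] Every row of $W_1\cdots W_K$ is $\varrho_j$-flat.
\item[(M3)] Without the old router, $a$ packets can be sent over every link simultaneously, in $\tO(h)$ rounds with messages of $\tO(a\Gamma h^2)$ bits.
\end{itemize}
A \emph{trip} is a Markov chain with transition matrices $W_1,\dots,W_K,W_1,\dots,W_K$. Let $p_s(u,w)$ be the probability that a trip from $u$ in the cell $\fC$ is at $w$ after $s$ hops. Its endpoint is $\varrho_j$-flat, and (M1) and (M2) give
\begin{align}\label{eq:trip}
\sum_up_s(u,w)\le8\quad(s\le K),\qquad\qquad p_s(u,w)\le32/|\fC|\quad(s\ge K).
\end{align}
So if every member launches at most $a$ independent trips, then whp every member holds at most $64a+\lambda$ of them after each hop.

\emph{Level zero.} We carry out Lemma \ref{lem:cm}. Each member draws its own sign, and $y$ is computed by sending values along the earlier permutations. The entries of $y$ have $\fO(K)$ bits. A sum over $U$ takes $t$ calls to the old router, one for each bit of the label. A binary search, with ties broken by label, therefore finds the two halves $X$ and $Z$ in $\tO(1)$ calls.

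We apply Lemma \ref{lem:link} to $(X,X,Z)$ and to $(Z,Z,X)$. This gives $\varphi_s$, together with a path from each $v$ to $\varphi_s(v)$. The matrices are doubly stochastic, which gives (M1). Lemma \ref{lem:cm} gives (M2), and Lemma \ref{lem:link} gives (M3).

\emph{From level $j$ to level $j+1$.} Put $k=\lambda r^2$. Each member $u$ acquires $K$ batches of $k$ routes. Each route is an independent trip conditioned to end in the level-$(j+1)$ cell $\fC_u$ of $u$. To find one route, $u$ launches $4Q\lambda$ trips that record their positions. The endpoints return the records through the old router, and $u$ keeps the first record that ends in $\fC_u$. A trip succeeds with probability at least $1/(4Q)$, so such a record exists whp. By (\ref{eq:trip}), every member handles $\tO(Q)$ packets at a time. Messages of $\tO(Q^2\Gamma h^2)$ bits therefore suffice. Let $W'_s(u,v)$ be the fraction of the routes in batch $s$ of $u$ that end at $v$.

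We first check (M3). Let $e_s(w,\fC')$ be the probability that a trip at $w$ after $s$ hops ends in the subcell $\fC'$. Then $e_0\ge1/(4Q_j)$, and $e_s\le4/Q_j$ for $s\le K$. Also $\sum_{u\in\fC}e_s(w,\fC_u)=|\fC|/Q_j$. In both cases of (\ref{eq:trip}), it follows that
\[
\sum_{u\in\fC}\PP(\text{a route of $u$ is at $w$ after $s$ hops})=\sum_{u\in\fC}\frac{p_s(u,w)\,e_s(w,\fC_u)}{e_0(u,\fC_u)}\le128.
\]
Whp, at most $256Kk+\lambda$ routes occupy any member at any hop. A packet on a new link carries its route and follows it over $2K$ links of level $j$. This gives (M3) with an additional factor $\lambda^{\fO(1)}$. There are only $r$ levels, so these factors are absorbed in $\tO(\cdot)$.

We now check (M1) and (M2) on a new cell $\fC'$. Let $y$ be a distribution on $\fC'$ that is independent of batch $s$. Each entry of $y^\top W'_s$ is a sum of independent terms in $[0,\|y\|_\infty/k]$. The vector of means is $\varrho_j$-flat, so each mean lies between $1/(4|\fC'|)$ and $4/|\fC'|$. Except with probability $ne^{-k/12}$,
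\[
\|y^\top W'_s\|_\infty\le\max\{\|y\|_\infty/2,\ 8/|\fC'|\}.
\]
Starting from the uniform distribution, this proves (M1). Starting from a point mass, it gives $\|y\|_\infty\le8/|\fC'|$ after $K-1\ge\log_2n$ steps. In the last step, each mean is then at least $k/32$ times the bound on a single term. So every entry is whp within a factor $1\pm1/(5r)$ of its mean. Since $\frac{1+1/(5r)}{1-1/(5r)}\le e^{1/(2r)}$, this proves (M2).

\emph{The new router.} We process the levels $j=0,\dots,r-1$ in turn, with fresh randomness in every call. At the start of level $j$, every copy of a packet is in the level-$j$ cell of its destination. Each copy is replicated along $4\lambda Q_j$ independent trips. Only the replicas that end in the level-$(j+1)$ cell of the destination are kept.

The mean number of survivors of one copy lies in $[\lambda,16\lambda]$. Whp, between $1$ and $33\lambda$ of its replicas survive. Thus at most $a|\fC'|(33\lambda)^j$ copies are bound for a subcell $\fC'$ at the start of level $j$. Each of their trips ends at a given member of $\fC'$ with probability at most $4/(Q_j|\fC'|)$. That member therefore keeps at most $32\lambda a(33\lambda)^j+\lambda=\tO(a)$ replicas whp.

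Consequently, every member launches $\tO(aQ)$ trips at each level. By (\ref{eq:trip}) and (M3), the cost is $\tO(h)$ rounds with messages of $\tO(aQ\Gamma h^2)$ bits. After the last level, every packet is at its destination, which discards duplicates. None of these bounds involves the old router.
\end{proof}

\subsection{The Proof of Theorem \ref{thm:tree}}\label{app:tree}
\begin{proof}
The diameter is at most $h$. Finding the root and testing the stopping condition therefore take $h$ rounds of flooding each.

Suppose that $U_t$ has label set $\{0,1\}^t$ and a router. This is trivial for $t=0$. Lemma \ref{lem:link} produces $\min\{2^t,|\fT\setminus U_t|\}$ ears. If the loop continues, there are exactly $2^t$ ears. Every member of $U_t$ then starts one ear and ends one ear, so $U_{t+1}$ has label set $\{0,1\}^{t+1}$.

We route on $U_{t+1}$ as follows. A new member sends its packets along the second half of its ear. The router of $U_t$ delivers the packets for $x0$ and $x1$ to the old member $x$. Finally, $x$ sends the packets for $x1$ along the first half of its ear. This uses one call to the router of $U_t$, with $2a$ in place of $a$, and two passes along the ears. It is therefore a router on $U_{t+1}$. Lemma \ref{lem:renew} replaces it by one whose cost does not depend on $t$, so costs do not compound over the stages.

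The loop stops once $2^{t+1}\ge|\fT|$, so it has at most $\lceil\log_2n\rceil$ stages. In total it takes $\tO(h^4)$ rounds with messages of
\[
\tO(Q^2\Gamma h^2)=\tO\big(h^2(qn)^\delta(1+\chi q)\big)
\]
bits. Cutting each message into pieces of $B$ bits gives the stated bound.

It remains to choose parents. For an ear $w_0,\dots,w_{4h}$ of stage $t$ and $2h\le s<4h$, give the occurrence $w_s$ the rank $2ht+4h-s$. The root has rank zero. Every other agent with an occurrence selects one of least rank, adopts this rank, and takes $w_{s+1}$ as its parent. Members of $U_t$ have rank at most $2ht$, and $w_{4h}\in U_t$. Hence a parent always has a smaller rank than its child. Every terminal has a rank, and all ranks are at most $H$.
\end{proof}

\subsection{The Proof of Theorem \ref{thm:opt}}
\begin{proof}
\emph{Costs.} At most $T/2^j$ indices $1\le t<T$ have $\ell_t=2^j$. Hence
\[
M\le\min\big\{nT,\ \lceil\zeta^2/\epsilon_1^2\rceil+2T^2J^2\big\},\qquad qn=\tO(N),\qquad\sum_{t<T}\sqrt{\ell_t}=\fO(T).
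\]
The expected number of samples is at most $2\sum_tm_tb_t=\fO(TS+M)$.

To form a sum, each non-root member of the tree repeatedly broadcasts its partial sum with the identifier of its parent, and resets it to zero. Each parent adds what is addressed to it. The root holds the total after $H$ rounds. In grid units, all coordinates are integers of size $\fO(n^2J\sqrt d\,G/\epsilon_1)$, so $\tO(d)$ bits suffice. The same is true for $u_t$. An iteration takes $H+h$ rounds, and Theorem \ref{thm:tree} accounts for the remaining terms.

\emph{The estimator.} First consider the ideal process in which the root always receives the exact sum of the $c_{t,i}$. There, $\fS_t$ is independent of $x_0,\dots,x_t$. Put $a_{t,i}=\nabla f_i(x_t)-\nabla f_i(x_{t-\ell_t})$ for $t\ge1$, and $a_{0,i}=\nabla f_i(x_0)$. The difference $\sum_{i\in\fS_t}c_{t,i}-\frac1n\sum_ia_{t,i}$ has four parts.
\begin{itemize}
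\item \emph{Agent sampling.} This part is zero if $m_t=n$. Otherwise, its conditional second moment is at most $\max_i\|a_{t,i}\|^2/m_t$. We have $\|a_{t,i}\|\le\epsilon_1\ell_t$ for $t\ge1$ and $\|a_{0,i}\|\le\zeta$. Its expected norm is thus at most $\epsilon_1/J$ for $t\ge1$, and at most $\epsilon_1$ for $t=0$.
\item \emph{Gradient noise.} Apply Lemma \ref{lem:cited}(b) given $\fS_t$, and then Jensen's inequality with $\E|\fS_t|=m_t$. The expected norm is at most $4\sqrt2\,\sigma(m_tb_t)^{-(p-1)/p}\le4\sqrt2\,\epsilon_1\ell_t^{-(p-1)/(2p)}/C_p$.
\item \emph{Projection.} At every iterate, $\|\nabla f_i\|\le\zeta+\epsilon_1T$. Put $G'=G-\zeta-\epsilon_1T$. Projection moves a minibatch mean $\bar g$ by at most $(\|\bar g-\nabla f_i\|-G')_+\le\|\bar g-\nabla f_i\|^p/(G')^{p-1}$. This has mean at most $\epsilon_1/J$. The expected norm of this part is at most $2\epsilon_1/J$.
\item \emph{Rounding.} This part has norm at most $\epsilon_1/J$.
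\end{itemize}
The error $v_t-\nabla f(x_t)$ is the sum of these differences along the chain $t,\,t-\ell_t,\dots,0$. The chain has at most $J$ indices, and its positive indices have distinct values of $\ell$. The four parts therefore contribute at most $2\epsilon_1$, $\epsilon_1$, $2\epsilon_1$ and $\epsilon_1$. Thus $\E\|v_t-\nabla f(x_t)\|\le6\epsilon_1$.

\emph{Descent.} We have $\|u_t\|\le1$, and $\|u_t-v_t/\|v_t\|\|\le1/2$ if $v_t\ne0$. Smoothness and Lemma \ref{lem:cited}(a) give
\[
f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|+2\eta\|v_t-\nabla f(x_t)\|+\frac{L\eta^2}2.
\]
This also holds when $v_t=0$. Summing over $t$, we obtain
\[
\frac1T\sum_{t<T}\E\|\nabla f(x_t)\|\le\frac{2\Delta}{\eta T}+24\epsilon_1+\epsilon_1\le27\epsilon_1.
\]
The real process equals the ideal one unless the tree construction fails, which has probability at most $1/T$. Even then, every step has length at most $\eta$. Hence $\|\nabla f(\hat x_i)\|\le\sqrt{2L\Delta}+\epsilon_1T\le3\epsilon_1T$. Altogether, $\E\|\nabla f(\hat x_i)\|\le30\epsilon_1=\epsilon$.
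\end{proof}

\section{The Proof of Theorem \ref{thm:lower}}
\begin{proof}
Put $s=\lfloor\min\{(\chi-1)/2,\,n/10\}\rfloor$, $k=\lfloor n/(10s)\rfloor$ and $m=ks$. Then $s\ge\chi/20$, $k\le2n/\chi$ and $n/20\le m\le n/10$.

\emph{The network.} Alice and Bob hold $x,y\in\{\pm1\}^m$. Divide $[m]$ into $k$ blocks of size $s$. Each block has two \emph{hubs}, one for Alice and one for Bob. Each $j\in[m]$ has four potential \emph{leaves} $(j,z,e)$ with $z,e\in\{\pm1\}$, and we call $z$ the sign of the leaf. In the block of $j$,
\[
\text{Alice's hub hears }(j,1,x_j)\text{ and }(j,-1,x_j),\qquad\text{Bob's hub hears }(j,1,-y_j)\text{ and }(j,-1,y_j).
\]
A potential leaf is an agent exactly when some hub hears it. Thus every $j$ has three leaves, and their signs add up to $x_jy_j$.

The other $n-3m-2k\ge n/2$ agents form the \emph{core}. A core agent hears the whole core and all hubs, and a leaf hears the whole core. The core, the hubs and all $4m$ potential leaves receive fixed identifiers in $[2n]$.

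We route from $i$ to $i'$ in four steps. First, a leaf $i$ moves to a hub that hears it, while any other $i$ waits. Second, the walk moves to a uniform core agent. Third, it moves to a leaf heard by $i'$ if $i'$ is a hub, and to $i'$ otherwise. Fourth, it moves to or stays at $i'$, where it waits until step $h$. The congestions of these steps are at most $2s+1$, $2$, $3$ and $1$. So the network is $(\chi,h)$-routable.

\emph{The weights.} Let $g=\min\{1/2,\kappa/(4s)\}$ and $a=4gm/n\le1/5$. The hypotheses give $s\le\kappa/(16(1-\beta))$, so $g\ge4(1-\beta)$. We define the rows as follows.
\begin{itemize}
\item A core agent spreads weight $1-a$ uniformly over the core and weight $a$ uniformly over the hubs.
\item A hub keeps weight $1/2$ and spreads the rest uniformly over its $2s$ leaves.
\item A leaf keeps weight $1-g$ and spreads the rest uniformly over the core.
\end{itemize}
The balance equations are solved by the following unnormalized vector $\pi$. The core has total mass one, spread uniformly. A hub has mass $a/k=\min\{2s,\kappa\}/n$. A leaf has mass $1/n$ for each hub that hears it. All entries lie in $[1/n,\kappa/n]$, so the skewness is at most $\kappa$.

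To bound the gap, take a vector $v$ and shift it to have mean zero on the core. Let $\bar v^2$ be its mean square on the core. Consider a row that spreads weight $1-c$ uniformly over the core and weight $c$ according to a distribution $\nu$. The variance of $v$ under this row is at least $(1-c)(\bar v^2+c\,\E_\nu v^2)$. Using only the core rows and the leaf rows, we get
\[
\sum_i\pi_i\Var_{a_{i\cdot}}(v)\ge\frac14\Big(\bar v^2+\sum_{\text{hubs}}\pi_iv_i^2\Big)+\frac g2\sum_{\text{leaves}}\pi_iv_i^2\ge\frac g2\sum_i\pi_iv_i^2.
\]
After normalizing $\pi$, the left side equals $\Var_\pi(v)-\Var_\pi(Av)$. Hence $\Var_\pi(Av)\le(1-g/2)\Var_\pi(v)$ for all $v$. The weighted norm of $A-\mathbf1\pi^\top$ is therefore at most $1-g/4\le\beta$.

\emph{The functions.} Let $\rho=3\cdot10^5/\sqrt N$, $\rho'=3\rho m/n$, $G_0=120\epsilon$ and $\mu=G_0^2/\Delta$. For large $C_0$ we have $\rho\le1$, $\mu\le L/2$ and $G_0\le\zeta/2$. Moreover,
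\[
\rho'\ge0.15\rho\ge3\cdot10^4/\max\{T_\epsilon,\zeta/\epsilon\}.
\]
Let $z_i$ be the sign of $i$ if $i$ is a leaf, and zero otherwise. The initial point is the origin, and the functions depend only on the first two coordinates $(u,w)$:
\[
f_i(u,w)=\frac\mu2(u^2+w^2)-G_0u+\frac{z_i}{\rho'}\,\psi(u,w),\qquad
\psi(u,w)=\begin{cases}\mu uw&\text{if }T_\epsilon\ge\zeta/\epsilon,\\ G_0w&\text{otherwise.}\end{cases}
\]
In the first case $\mu/\rho'\le L/2$, and in the second case $G_0/\rho'\le\zeta/2$. So every $f_i$ is $L$-smooth and satisfies $\|\nabla f_i(0)\|\le\zeta$.

In $f$, the coefficient of $\psi$ is $\theta=\sum_jx_jy_j/(3\rho m)$. Suppose that $1/6\le|\theta|\le1/2$. Then $f$ is $\mu/2$-strongly convex in $(u,w)$. In the two cases, the initial gap and the second coordinate $w^*$ of the minimizer are
\[
\frac{G_0^2}{2\mu(1-\theta^2)},\quad w^*=-\frac{\theta G_0}{\mu(1-\theta^2)}\qquad\text{and}\qquad\frac{(1+\theta^2)G_0^2}{2\mu},\quad w^*=-\frac{\theta G_0}\mu.
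\]
Thus the gap is at most $\Delta$, and $|w^*|\ge G_0/(6\mu)$. By strong convexity, every point with $\|\nabla f\|<G_0/12=10\epsilon$ has $|w-w^*|<G_0/(6\mu)$. At such a point, $w$ and $\theta$ have opposite signs.

\emph{The simulation.} Using shared randomness, both players simulate the core and all potential leaves. The in-neighbors, rows and functions of these agents do not depend on $(x,y)$. Each player simulates his or her own hubs and sends their broadcasts to the other player. The transcript has $2kBR$ bits. Together with the shared randomness, it determines the output of a fixed core agent.

Let the pairs $(x_j,y_j)$ be as in Lemma \ref{lem:hlps}, with correlation $\rho$ or $-\rho$ chosen by a fair coin. By Chebyshev's inequality, $\theta$ has the sign of the correlation and $1/6\le|\theta|\le1/2$, except with probability $4/(\rho^2m)\le0.1$. On this event the instance satisfies all assumptions. By Markov's inequality, the output then has gradient norm below $10\epsilon$ with probability at least $0.9$.

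The players thus identify the sign of the correlation with probability at least $0.8$. By averaging, this remains true for some fixed value of the shared randomness. The transcript laws $P^\rho$ and $P^{-\rho}$ are then at total variation distance at least $0.6$. So one of them is at distance at least $0.3$ from $P^0$. Pinsker's inequality and Lemma \ref{lem:hlps} give $2kBR\rho^2\ge0.18$. Since $k\le2n/\chi$ and $\rho^2=\fO(1/N)$, we conclude that $R\ge c_0\chi N/(nB)$.
\end{proof}

\section{The Proof of Proposition \ref{prop:params}}
\begin{proof}
(a) We have $A^s-\mathbf1\pi^\top=(A-\mathbf1\pi^\top)^s$ for $s\ge1$, and $\pi_{\min}\ge1/(n\kappa)$. For $s\ge\tau$, this gives
\[
\big|[A^s]_{ij}/\pi_j-1\big|\le\beta^s/\pi_{\min}\le1/2.
\]
Run the Markov chain $A$ from $j$ for $2\tau$ steps, condition it to end at $i$, and let $\gamma_{ij}$ be the reversed trajectory. Then
\[
\sum_{i,j}\PP(\gamma_{ij}(s)=w)\le2\Big(\sum_j[A^{2\tau-s}]_{jw}\Big)\Big(\sum_i\frac{[A^s]_{wi}}{\pi_i}\Big).
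\]
For $s\le\tau$, the two sums are at most $3n\pi_w/2$ and $1/\pi_{\min}$. For $s\ge\tau$, they are at most $\pi_w/\pi_{\min}$, by stationarity, and $3n/2$. In both cases the right side is at most $3n\kappa$. The congestion is also trivially at most $n$.

(b) Let $X$ and $Z$ be disjoint sets of size $m$, and delete any set of at most $\alpha m/4$ agents. The set reachable from what remains of $X$ starts with at least $m/2$ agents. It grows by a factor of at least $1+\alpha/2$ per step until its size exceeds $n/2$. The same holds backwards from $Z$. Hence some walk from $X$ to $Z$ avoids the deleted set and has at most $h_0=\fO(\alpha^{-1}\log n)$ agents.

A maximal family of disjoint such walks therefore has more than $\alpha m/(4h_0)$ members. We repeat this on the unmatched agents. After $\chi_0=\fO(\alpha^{-2}\log^2n)$ repetitions, $X$ is matched to $Z$ by walks that use every agent at most $\chi_0$ times.

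Use these matchings, in both directions, in Lemma \ref{lem:cm} with $U$ the set of all agents and $\lambda=\Theta(\log n)$. We obtain $K=\fO(\log^2n)$ permutations for which every entry of $W_1\cdots W_K$ is at least $1/(2n)$. Let $\gamma_{ij}$ be the chain $W_1,\dots,W_K$ started at $i$ and conditioned to end at $j$. Replace each hop by its walk, padded to $h_0$ steps by waiting.

Averaging the conditioned laws over $j$ gives at most twice the unconditioned law. The matrices $W_s$ are doubly stochastic, so the congestion is $\fO(\chi_0)$. The length is $Kh_0=\fO(\alpha^{-1}\log^3n)$.
\end{proof}

\end{document}
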